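# Near-Optimality of Selfish Rate Tracking in the Repeated Power Control Game with Concave Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selfish power control is inefficient because users ignore the interference they cause, and the usual remedy is to exchange interference prices. We show that this exchange is unnecessary if each user chooses a rate and defends it by closed-loop power control. We assume utilities concave in the log-powers, such as log-rates, and continuous powers without individual ceilings. A common back-off protects the primary users, and each user bears a small cost κ per unit of requested log-power. For differentiable, exactly observed utilities, we prove that every stationary Nash equilibrium in which all users track a rate has total utility within 15κNΛ of the optimum. Here N is the number of users and Λ is a logarithmic dynamic range of the network, assumed finite. Interference may be strong and asymmetric. Such equilibria exist once the discount factor is at least 1 − κ/(4N), and this order is necessary. With static channels, log-rates and at most one primary user, the undiscounted game of targets has an exact potential and a unique feasible equilibrium. Finally, users who know N and Λ and climb only their own payoffs reach an approximate equilibrium with expected loss O(κNΛ) in O((N/κ)³ ln(N/κ)) synchronous stages, even with small measurement errors.**

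***Index Terms*—Cognitive Radio, Power Control, Repeated Games, Nash Equilibrium, Price of Anarchy, Reinforcement Learning.**

## I. Introduction

Cognitive radio (CR) users share a band with primary users (PUs), whose interference limits they must respect, and with each other. A CR user that raises its power keeps the gain in rate and passes the loss to its neighbors. Interference prices correct this incentive, but someone has to report them.

Zhou, Chang and Copeland [1] asked whether competing users can reach high spectrum efficiency from their own rates and the PUs' feedback alone. They proposed a reinforcement scheme with a common multiplier for each PU and analyzed it under weak interference. Such a multiplier protects the PU, but it does not charge a user for harming other CR users. The tragedy of the commons that motivates [1] therefore remains, as Section VIII illustrates.

We remove this loss by changing what the users choose. Each user picks a rate and defends it with a standard closed loop. When one user raises its power, the others raise theirs, and part of the disturbance returns to its source. We call this return the *echo*. A user can measure its own echo, and selfish optimization makes all echoes equal. Our central observation is that equal echoes force the gradient of the *total* utility to be nearly zero.

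The results below hold under the concavity assumption A1 and the range assumption A2 of Section III. Theorems 1–3 also need differentiability.

1. We characterize the stationary tracking equilibria of the discounted repeated game, allowing a deviator to use any bounded strategy (Theorem 1). *All* of them are within $15\kappa N\Lambda$ of the optimum (Theorem 2).
2. They exist when the discount factor satisfies $1-\theta\le\kappa/(4N)$ (Theorem 3).
3. For static channels, log-rates and at most one PU, the undiscounted game of targets has a log-determinant potential and a unique feasible equilibrium (Theorem 4).
4. Selfish gradient learning finds a nearly optimal approximate equilibrium in polynomially many stages (Theorem 5).

When there is no PU, these results use no common signal other than the stage clock.

Section II reviews earlier work, and Sections III and IV set up the game. Section V studies its equilibria. Sections VI and VII give the learning algorithm and its rate. Section VIII contains an example and the limitations, and Section IX concludes.

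## II. Related Works

Closed-loop tracking of *given* targets is due to Foschini and Miljanic [2]. It was extended to general interference functions in [3], [4], and to time sharing without messages in [5]. Methods that also *optimize* the targets exchange interference prices [6] or use broadcast loads and measured cross gains [7]. Selfish energy-efficient power control is inefficient and is improved by pricing [8]. Prices obtained from an approximating potential game are nearly optimal at high signal-to-interference-plus-noise ratio (SINR) [9].

Repeated games can sustain an efficient allocation [10]–[12]. In those works the allocation is computed beforehand from channel information, and the equilibrium condition does not single it out. Payoff-based rules can select welfare maximizers in finite games [13], or optimal equilibria with a one-bit signal [14], but they prescribe a cooperative search.

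Several of our ideas have precedents:

- Competition in payoffs goes back to Nash's demand game [15].
- Reaction strategies and conjectures are studied in [16], [17].
- Elliott and Golub [18] describe efficiency through the spectrum of a matrix of externalities.
- Lemma 6 is a local smoothness inequality in the sense of [19].
- The cofactor argument in Theorem 4 parallels one for PageRank games [20].
- Algorithm 1 uses online gradient ascent [21] with random perturbations [22].

To our knowledge, it is new that the tracking equilibria themselves are nearly optimal under general interference, and that they can be approximated by selfish learning without channel knowledge. We do not use the theorems of [1].

## III. Repeated Constrained Power Control Game

Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector.

### A. System Model

There are $N\ge2$ CR links and $M\ge0$ PUs. At log-powers $x\in\mathbb R^N$, link $k$ has

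$$\mathsf{SINR}_k=\frac{G_{kk}e^{x_k}}{n_k+\sum_{j\ne k}G_{kj}e^{x_j}},\qquad r_k=\ln(1+K\,\mathsf{SINR}_k),$$

where $n_k>0$, $K>0$, and the gains may fade. Its utility $u_k^0(x)$ is an average over the fading.

PU $l$ receives mean interference $Q_l(x)=\sum_k g_{lk}e^{x_k}$ and tolerates $C_l$. User $k$ *requests* a log-power $z_k$, and the network transmits at $x=z-b(z)\mathbf 1$, where

$$b(z)=\frac1q\ln\Big(1+\sum_l\big(Q_l(z)/C_l\big)^q\Big),\qquad 1\le q\le\infty .$$

The case $q=\infty$ means $b=\max\{0,\max_l\ln(Q_l(z)/C_l)\}$. If $M=0$, then $b=0$.

The back-off depends only on the interference levels that the PUs report in [1], so all users can obtain it from a low-power pilot. We treat it as a rule of the band that a deviator cannot evade. It guarantees $Q_l(x)\le C_l$ for every request. Put

$$u_k(z)=u^0_k(z-b(z)\mathbf 1),\qquad f(z)=z-u(z),\qquad W=\sum_ku_k,\qquad W^*=\sup_z W(z).$$

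*Assumption A1:* Each $f_k$ is convex, is nondecreasing in every coordinate, and satisfies $f_k(z+s\mathbf 1)\le f_k(z)+s$ for $s\ge0$.

Thus $f$ is the logarithm of a log-convex interference function [3], [4]. The last two properties give $\|f(z)-f(z')\|\le\|z-z'\|$.

*Lemma 1:* A1 holds in each of the following cases.

(a) $u_k^0=\mathrm E\,U_k(\ln\mathsf{SINR}_k)$ is finite, and $U_k$ is concave with slope in $[0,1]$. This includes $\mathrm E\ln r_k$, under any fading law for which it is finite.

(b) $u_k^0=\ln\mathrm E\,r_k$, and the log-gains are independent, each being constant or having a log-concave density. This includes Rayleigh and log-normal fading.

*Proof:* The function $\ln\mathsf{SINR}_k$ is jointly concave in $x$ and the log-gains. The function $\ln\ln(1+Ke^y)$ is strictly concave in $y$, with slope decreasing from 1 to 0. So $u_k^0$ is concave in case (a). In case (b) it is concave by Prékopa's theorem that marginals of log-concave functions are log-concave [23].

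In both cases $u_k^0$ has slope at most 1 in $x_k$, is nonincreasing in the other coordinates, and is nondecreasing along $\mathbf 1$. Hence $f^0(x)=x-u^0(x)$ has the properties in A1.

It follows that $F_k(z,s)=s+f_k^0(z-s\mathbf 1)$ is convex and nondecreasing in $z$ and $s$. Also $F_k(z+t\mathbf 1,s+t)=F_k(z,s)+t$. Since $b$ has the properties in A1, so does $f_k(z)=F_k(z,b(z))$. ■

For $q=\infty$, the transmitted vectors are exactly those that meet the PUs' limits. For finite $q$, they are those with $\sum_l(Q_l(x)/C_l)^q<1$. Lowering all log-powers by $s$ costs each user at most $s$. So $W^*$ is the centralized constrained optimum if $q=\infty$ or $M\le1$, and is otherwise within $(N\ln M)/q$ of it.

### B. Repeated Game Behavior

In stage $t=0,1,\dots$, user $k$ requests $z_k^t$ and then observes only $u_k(z^t)$. Its stage payoff is

$$\pi_k(z)=u_k(z)-\kappa z_k,\qquad 0<\kappa\le1/16 .$$

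Without PUs and with log-rates, this is the logarithm of $\text{rate}/\text{power}^{\kappa}$, a mild form of the energy efficiency in [8]. With PUs, the cost also includes the common term $\kappa b$. It never includes the harm done to other CR users.

With discount factor $\theta\in(0,1)$ and $\delta=1-\theta$, the overall payoff is $\delta\sum_t\theta^t\pi_k(z^t)$. Define

$$\hat z=\max\{0,z_1,\dots,z_N\},\qquad S(z)=\sum_k(\hat z-z_k),\qquad \Delta(z)=W^*-W(z).$$

*Assumption A2:* There are $\Lambda\ge1$ and $z^*\in\mathbb R^N$ such that

(i) $\|u(0)\|\le\Lambda$, $\ \|z^*\|\le\Lambda$ and $\Delta(z^*)\le\kappa N\Lambda$;

(ii) $W(z)\le N\Lambda-S(z)/4$ for all $z$.

Part (i) says that $\Lambda$ covers the range of a nearly optimal allocation. Whenever (ii) holds for a fixed network, (i) can be met with $\kappa\Lambda\to0$ as $\kappa\to0$. Part (ii) excludes users that nobody hears, and it is only logarithmically sensitive to the gains.

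*Lemma 2:* Let $u_k^0$ be $\mathrm E\ln r_k$ or $\ln\mathrm E\,r_k$. Let $L\ge1$ satisfy $\ln\mathrm E[(KG_{kk}/n_k)^a/a]\le L$ for all $k$ and $a\in\{\frac14,\frac12\}$. Then A2(ii) holds for all $\Lambda\ge2L$ in either of these cases:

- every user $k$ has a PU $l$ with $g_{lk}\ge e^{-L}C_l$;
- $M=0$, and the same moment bound holds with $G_{kj}$ in place of $n_k$, for all $j\neq k$.

*Proof:* Jensen's inequality and $\ln(1+s)\le s^a/a$ give $u_k^0(x)\le L+ax_k$. In the second case they also give $u_k^0(x)\le L+a(x_k-x_j)$.

In the first case $b(z)\ge\hat z-L$, so $u_k\le2L-(\hat z-z_k)/4$. In the second case, if $\hat z=0$, then $u_k\le L+z_k/4$ suffices. Otherwise, say $\hat z=z_1$. Add $u_1\le L+(z_1-z_2)/4$ to the bounds $u_k\le L-(z_1-z_k)/2$ for $k\ge2$. ■

Since $W^*\ge W(0)\ge-N\Lambda$, A2(ii) implies

$$S(z)\le8N\Lambda+4\Delta(z).\tag{1}$$

We will repeatedly use the decomposition

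$$z^*-z=w-(\Lambda+\hat z)\mathbf 1,\qquad w\ge0,\qquad \sum_jw_j\le10N\Lambda+4\Delta(z).\tag{2}$$

Here $w_j=(z_j^*+\Lambda)+(\hat z-z_j)$, and the last bound follows from (1).

## IV. Nash Equilibrium and Target Game: Problem Statement

### A. Tracking Strategies

*Definition 1:* In the *tracking profile at $z$*, user $k$ holds the target $\bar u_k=u_k(z)$ and plays

$$z_k^0=z_k,\qquad z_k^{t+1}=z_k^t+\bar u_k-u_k(z^t).$$

The profile is a *$\gamma$-equilibrium* if no user gains more than $\gamma$ by switching to any bounded sequence of requests. If $\gamma=0$, we call $z$ a *tracking equilibrium*.

For $u_k=\ln\mathsf{SINR}_k$, this rule is the iteration of [2]. If nobody deviates, play stays at $z$. The other users are deterministic, so the definition covers a deviator who knows every gain. If $k$ deviates, each $j\ne k$ plays

$$z_j^{t+1}=u_j(z)+f_j(z^t)=z_j+f_j(z^t)-f_j(z).\tag{3}$$

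Hence $\|z^t-z\|\le\sup_s|z_k^s-z_k|$ for all $t$.

### B. An Equivalent Static Game

Let $T(z)=z-\theta f(z)=\delta z+\theta u(z)$.

*Lemma 3:* Under A1, $T$ has an inverse $Z$, which is nondecreasing, convex and $1/\delta$-Lipschitz. If $z\ge v+\theta f(z)$, then $z\ge Z(v)$.

If $f$ is differentiable at $Z(v)$ with Jacobian $P$, then $P\ge0$, $P\mathbf 1\le\mathbf 1$, and $Z$ has Jacobian $R=(I-\theta P)^{-1}$ at $v$. This is the case for almost every $v$.

*Proof:* The map $z\mapsto v+\theta f(z)$ is an order-preserving $\theta$-contraction. This gives the inverse, its monotonicity and its Lipschitz constant. Iterating the map from a point with $z\ge v+\theta f(z)$ gives a nonincreasing sequence with limit $Z(v)$.

By convexity of $f$, a convex combination of $Z(v^1)$ and $Z(v^2)$ is such a point for the same combination of $v^1$ and $v^2$. So $Z$ is convex.

The properties of $P$ follow from A1. The map $T$ is bi-Lipschitz with invertible Jacobian $I-\theta P$, so its inverse has Jacobian $R$. Finally, $f$ is differentiable outside a null set, and the Lipschitz map $T$ sends null sets to null sets. ■

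We call $m_k=R_{kk}$ the *echo* of user $k$. It sums the discounted weights of all feedback loops from $k$ to itself.

In the *target game*, user $k$ chooses $v_k\in\mathbb R$ and receives

$$\Pi_k(v)=\theta\pi_k(Z(v))=v_k-\epsilon Z_k(v),\qquad \epsilon=\delta+\theta\kappa .$$

This payoff is concave, and its derivative in $v_k$ is $\phi_k(v)=1-\epsilon m_k$.

*Lemma 4:* Assume A1 and let $v=T(z)$. No deviation from the tracking profile at $z$ gains user $k$ more than

$$\theta^{-1}\sup_{v_k'}\big[\Pi_k(v_k',v_{-k})-\Pi_k(v)\big].$$

*Proof:* Let $\tilde z=\delta\sum_t\theta^tz^t$ along the deviation. For $j\ne k$, (3) and Jensen's inequality give

$$\tilde z_j\ge\delta z_j+\theta u_j(z)+\theta f_j(\tilde z)=v_j+\theta f_j(\tilde z).$$

Put $v'=(T_k(\tilde z),v_{-k})$. Then $\tilde z\ge v'+\theta f(\tilde z)$, so $\tilde z\ge Z(v')$. By concavity, the deviator's payoff is at most $\pi_k(\tilde z)$, and

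$$\theta\pi_k(\tilde z)=v_k'-\epsilon\tilde z_k\le\Pi_k(v').\qquad■$$

*Theorem 1:* Assume A1, and let $f$ be differentiable at $z$. The following are equivalent:

(a) $z$ is a tracking equilibrium;

(b) $m_k=1/\epsilon$ for all $k$;

(c) $T(z)$ is a Nash equilibrium of the target game.

*Proof:* Concavity of $\Pi_k$ gives (b)⇒(c), and Lemma 4 gives (c)⇒(a).

Assume (a), and let user $k$ play $z_k+s$ in every stage. By (3), each $z^t$ is differentiable in $s$ at $0$, with difference quotients bounded by 1. So discounted sums may be differentiated term by term.

Let $y$ be the derivative of $\delta\sum_t\theta^tz^t$ at $s=0$. Then $y_k=1$, and $y_j=\theta(Py)_j$ for $j\ne k$. The derivative of the deviator's payoff is $1-\kappa-(Py)_k$, and it must vanish. Hence $(I-\theta P)y=\epsilon e_k$, where $e_k$ is the $k$th unit vector. Therefore $1=y_k=\epsilon m_k$. ■

## V. Properties of Nash Equilibrium

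### A. Efficiency

The next lemma links the echoes, which users can measure, to the externalities, which they cannot.

*Lemma 5:* Let $A\ge0$ have row sums less than 1. Let $m$ be the diagonal of $R=(I-A)^{-1}$, and let $c^T=m^T(I-A)$. Then

$$c_j\le1\ \text{ for all } j,\qquad\sum_jc_j\ge1 .$$

*Proof:* The $k$th column of $R$ is nonnegative and satisfies $R_{jk}=\sum_iA_{ji}R_{ik}$ for $j\ne k$. Its maximum is therefore attained in row $k$, that is, $R_{jk}\le m_k$. Using $R(I-A)=I$,

$$c_j=m_j-\sum_km_kA_{kj}\le R_{jj}-\sum_kR_{jk}A_{kj}=1 .$$

With $\nu=(I-A)\mathbf 1\ge0$, we also have $\sum_jc_j=\sum_km_k\nu_k\ge\sum_kR_{1k}\nu_k=1$. ■

*Theorem 2:* Assume A1. For any discount factor, every tracking equilibrium $z$ at which $f$ is differentiable satisfies

$$\partial_jW(z)\le\kappa\ \text{ for all } j,\qquad\sum_j\partial_jW(z)\ge0 .\tag{4}$$

In particular, $\sum_j|\partial_jW(z)|\le2\kappa N$. If A2 also holds, then

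$$W(z)\ge W^*-15\kappa N\Lambda .$$

*Proof:* We have $\partial_jW=1-\sum_kP_{kj}$. The sum over $j$ is nonnegative because $P\mathbf 1\le\mathbf 1$.

Apply Lemma 5 to $A=\theta P$. By Theorem 1, $m=\mathbf 1/\epsilon$, so

$$1\ge c_j=\frac{\delta+\theta\,\partial_jW}{\delta+\theta\kappa}.$$

This proves (4). Concavity of $W$, together with (2) and (4), gives

$$W(z^*)-W(z)\le\langle\nabla W(z),z^*-z\rangle\le\kappa\sum_jw_j\le\kappa\big(10N\Lambda+4\Delta(z)\big).$$

Hence $(1-4\kappa)\Delta(z)\le11\kappa N\Lambda$, and $1-4\kappa\ge3/4$. ■

*Remark 1:* The proof of (4) uses only small deviations and does not use convexity. It therefore applies to the Shannon rates $u_k^0=\mathrm E\,r_k$ as well. Any point of differentiability at which small constant deviations are unprofitable is an approximate stationary point of the sum rate.

### B. Existence

The following inequality extends Theorem 2 away from equilibrium. Define the convex, nonnegative loss

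$$D(z)=\Delta(z)+\kappa\hat z .$$

Put $v^*=T(z^*)$. Since $u$ is 2-Lipschitz, A2 gives $\|v^*\|\le3\Lambda$.

*Lemma 6:* Assume A1, A2 and $\delta\le\kappa/(4N)$. If $f$ is differentiable at $z=Z(v)$, then

$$\langle\phi(v),v^*-v\rangle\ge\tfrac12D(z)-11\kappa N\Lambda .$$

*Proof:* By the definition of $T$ and by (2),

$$\langle\mathbf 1,v^*-v\rangle=\theta\big(W(z^*)-W(z)\big)+\delta\sum_jw_j-N\delta(\Lambda+\hat z).$$

Convexity of $f$ gives $v^*-v\le(I-\theta P)(z^*-z)$. Since $m\ge0$, Lemma 5 and (2) yield

$$\langle m,v^*-v\rangle\le\langle c,z^*-z\rangle\le\sum_jw_j-(\Lambda+\hat z).$$

Subtract $\epsilon$ times the second display from the first:

$$\begin{aligned}\langle\phi,v^*-v\rangle&\ge\theta\big(W(z^*)-W(z)\big)-\theta\kappa\sum_jw_j+(\epsilon-N\delta)(\Lambda+\hat z)\\&\ge\theta(1-4\kappa)\Delta(z)-11\kappa N\Lambda+(\epsilon-N\delta)(\Lambda+\hat z).\end{aligned}$$

The assumptions give $\theta(1-4\kappa)\ge1/2$ and $\epsilon-N\delta\ge\kappa/2$. ■

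*Theorem 3:* Assume A1 and A2, and let $f$ be differentiable. If $1-\theta\le\kappa/(4N)$, a tracking equilibrium exists.

*Proof:* Restrict the target game to $[-V,V]^N$ with $V\ge3\Lambda$. A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a Nash equilibrium [24]. Call it $v$.

The first-order conditions give $\langle\phi(v),v^*-v\rangle\le0$. By Lemma 6, $z=Z(v)$ satisfies $D(z)\le22\kappa N\Lambda$. This bounds $\hat z$ and, by (1), $S(z)$. Hence $z$ and $v=T(z)$ are bounded independently of $V$.

For large $V$ the equilibrium is interior, so $\phi(v)=0$. Theorem 1 completes the proof. ■

*Remark 2:* The order $\kappa/N$ cannot be improved. Take $M=0$, unit gains and noise, and $u_k=\ln(\mathsf{SINR}_k/(1+\mathsf{SINR}_k))$. Then $f_k=\ln(1+\sum_je^{z_j})$, and A1 and A2 hold.

Here $P=\mathbf 1a^T$ with $a\ge0$ and $\sum_ja_j<1$, so $\sum_k(m_k-1)<\theta/\delta$. An equilibrium needs $m_k-1=\theta(1-\kappa)/\epsilon$ for all $k$. This forces $N(1-\kappa)\delta<\delta+\kappa$, and hence $\delta<3\kappa/N$.

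### C. Uniqueness for Static Channels

At $\theta=1$, choosing $v_k$ means choosing one's own utility, or equivalently one's own SINR. Let the gains be constant with $G_{kk}>0$, and let $u_k=U(y_k)$, where $y_k=\ln\mathsf{SINR}_k$ and $U(y)=\ln\ln(1+Ke^y)$.

Suppose that $M=0$, or that $M=1$ and $q=1$. With $p_k=e^{z_k}$,

$$e^{y_k}=\frac{p_k}{\beta_k+(Hp)_k},\qquad \beta_k=\frac{n_k}{G_{kk}},\qquad H_{kj}=\frac{G_{kj}}{G_{kk}}1_{\{j\ne k\}}+\frac{\beta_kg_{1j}}{C_1}.$$

The last term is absent if $M=0$. Write $Y=\operatorname{diag}(e^{y_k})$. The vector $y$ is *feasible*, meaning that $(I-YH)p=Y\beta$ has a positive solution, exactly when $YH$ has spectral radius less than 1. User $k$ chooses $y_k$ and receives $U(y_k)-\kappa\ln p_k(y)$, or $-\infty$ if $y$ is infeasible.

*Theorem 4:* For every $H\ge0$, this game has the strictly concave exact potential

$$\Phi(y)=\sum_k\big(U(y_k)-\kappa y_k\big)+\kappa\ln\det(I-YH)$$

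on the feasible set. It has exactly one feasible Nash equilibrium. That equilibrium satisfies (4), and under A2 it satisfies $W\ge W^*-15\kappa N\Lambda$.

*Proof:* Apply Cramer's rule. After column $k$ of $I-YH$ is replaced by $Y\beta$, row $k$ is $e^{y_k}$ times a constant vector, and no other row involves $y_k$. Hence

$$\ln p_k=y_k+\chi_k(y_{-k})+B(y),\qquad B(y)=-\ln\det(I-YH),$$

for some function $\chi_k$. So $\Phi$ is an exact potential.

The series $B(y)=\sum_{i\ge1}\operatorname{tr}\big((YH)^i\big)/i$ is a nonnegative combination of exponentials of linear functions of $y$. It is thus convex and nonnegative. It is finite exactly on the feasible set and diverges at its boundary.

The function $U(y)-\kappa y$ is strictly concave and tends to $-\infty$ in both directions. So $\Phi$ has exactly one critical point, and this is the only feasible equilibrium.

Let $m$ be the diagonal of $(I-YH)^{-1}$. Since $\partial_kB=m_k-1$, the equilibrium satisfies $U'(y_k)=\kappa m_k$.

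The Jacobian of $y$ with respect to $z$ is $I-A$, where $A_{kj}=e^{y_k}H_{kj}p_j/p_k$. This matrix has row sums less than 1. It is diagonally similar to $YH$, so $(I-A)^{-1}$ also has diagonal $m$. Therefore $\nabla W=\kappa c$, and Lemma 5 gives (4). The welfare bound follows as in Theorem 2. ■

## VI. Reinforcement Learning Algorithm

We return to general utilities. A user with complete information would raise $v_k$ at the rate $\phi_k=1-\epsilon m_k$. Without it, the user estimates $m_k$ by perturbing its target and watching its own power. All users can do this at once.

The users know $N$, $\kappa$ and $\Lambda$ and share a stage clock. They set

$$\delta_0=\frac{\kappa}{4N},\qquad\theta_0=1-\delta_0,\qquad\epsilon_0=\delta_0+\theta_0\kappa,\qquad h=\kappa\Lambda,\qquad\sigma=\frac{\kappa^2\Lambda}{320N},$$

$$\tau=\Big\lceil\frac1{\delta_0}\ln\frac{14\Lambda}{\sigma}\Big\rceil,\qquad J=\Big\lceil\Big(\frac{72N}{\kappa}\Big)^2\Big\rceil,\qquad\eta=\frac{4\Lambda}{18N\sqrt J}.$$

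Let $\rho(\xi)=\frac{15}{16}(1-\xi^2)^2$ on $(-1,1)$, and let $\psi=-\rho'/\rho=4\xi/(1-\xi^2)$. Write $\hat u_k$ for the utility measured in the current stage.

**Algorithm 1** (*Selfish Target Learning*, run by user $k$)

Start with $v_k^1=0$ and $z_k=0$. For epochs $i=1,\dots,J$, perform Steps 1–3.

*Step 1:* For $\tau$ stages, request $z_k$ and update $z_k\leftarrow v_k^i+\theta_0(z_k-\hat u_k)$. Call the result $z_k^{i,0}$.

*Step 2:* Draw $\xi_k^i$ independently from $\rho$. Repeat Step 1 with $v_k^i+h\xi_k^i$ in place of $v_k^i$. Call the result $z_k^{i,1}$.

*Step 3:* Compute

$$\hat\phi_k^i=1-\epsilon_0\,\psi(\xi_k^i)\,\frac{z_k^{i,1}-z_k^{i,0}}{h}.$$

Let $v_k^{i+1}$ be $v_k^i+\eta\hat\phi_k^i$ clipped to $[-4\Lambda,4\Lambda]$.

*Step 4:* After the last epoch, output $\bar z_k=J^{-1}\sum_iz_k^{i,1}$.

Step 3 is stochastic gradient ascent on the user's own payoff $\Pi_k$. No user estimates another user's utility.

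## VII. Convergence Analysis and Learning Rate

### A. Incentives at the Output

*Lemma 7:* Assume A1, A2 and $\delta\le\kappa/(4N)$. For every $z$, the tracking profile at $z$ is a $\big(D(z)+8\kappa N\Lambda\big)$-equilibrium.

*Proof:* We use Lemma 4. Let $v=T(z)$, let $v'$ differ from $v$ only in coordinate $k$, and put $z'=Z(v')$. Since $v_k'-v_k=\langle\mathbf 1,v'-v\rangle$,

$$\Pi_k(v')-\Pi_k(v)=\theta\big(\Delta(z)-\Delta(z')\big)+\delta\sum_j(z_j'-z_j)-\epsilon(z_k'-z_k).\tag{5}$$

Suppose $v_k'\ge v_k$. Then $z'\ge z$. For $j\ne k$ we have $z_j'-z_j\le\theta\|z'-z\|$, so the largest increase is in coordinate $k$. Since $N\delta\le\epsilon$, (5) is at most $\theta\Delta(z)$.

Suppose $v_k'<v_k$. Then $z'\le z$, so (5) is at most $\theta[\Delta(z)-\Delta(z')+\kappa(z_k-z_k')]$. By (1),

$$z_k-z_k'\le\hat z+S(z')\le\hat z+8N\Lambda+4\Delta(z').$$

Since $4\kappa\le1$, (5) is at most $\theta[D(z)+8\kappa N\Lambda]$. ■

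### B. Learning Rate

*Theorem 5:* Assume A1 and A2. Suppose that every measurement is within $\sigma$ of the true utility. The errors may depend on the past in any way. Then Algorithm 1 stops after

$$2J\tau=O\big((N/\kappa)^3\ln(N/\kappa)\big)$$

stages, and its output satisfies

$$\mathrm E\,W(\bar z)\ge W^*-31\kappa N\Lambda .$$

For every discount factor $\theta\ge1-\kappa/(4N)$, the tracking profile at $\bar z$ is a $\gamma$-equilibrium with $\mathrm E\,\gamma\le39\kappa N\Lambda$.

*Proof:* See the Appendix. ■

Differentiability is not needed here, so $q=\infty$ is allowed. At a fixed $\kappa$, the number of stages does not depend on the gains. They affect the guarantee only through $\Lambda$. The bound on $\gamma$ is informative when $\kappa N\Lambda$ is small.

## VIII. An Example and Limitations

### A. Comparison with a Common Price

Take $N\ge3$, $u_k^0=\ln\mathsf{SINR}_k$, unit noise and direct gains, and one PU with the limit $\sum_ke^{x_k}\le N$. User 1 reaches every other receiver with gain $a>1$, and there are no other cross gains.

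Under a common price for interference at the PU, all users choose the same power, which the limit fixes at 1. The total utility is $-(N-1)\ln(1+a)$. Reducing user 1 to power $1/a$ gives $-\ln a-(N-1)\ln2$. So the common price loses at least $(N-2)\ln a-(N-1)\ln2$.

The optimal powers in this network lie between $1/(Na)$ and 2. With $q=1$, A2 therefore holds with $\Lambda=O(\ln(aN/\kappa))$. By Theorem 2, every tracking equilibrium loses only $O(\kappa N\ln(aN/\kappa))$.

### B. Limitations

- The benchmark is the best fixed power vector. Time sharing can do better.
- Powers are continuous, whereas [1] uses finitely many levels. A power ceiling is covered only if it enters the back-off as one more constraint $Q_l$. Without the back-off, the powers can be large when $\kappa$ is small.
- Theorem 2 concerns equilibria in which all users track. The repeated game may have other, inefficient equilibria.
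- Theorem 5 gives an approximate equilibrium, not convergence to an exact one.
- The learning phase is not claimed to resist manipulation. For general finite games, no completely uncoupled welfare-maximizing rule does [25].

## IX. Conclusion

Under A1 and A2, selfish users that defend their rates need no reports of the harm they cause each other. The reactions of their neighbors return that information to them as an echo. With differentiable utilities, every tracking equilibrium loses only $O(\kappa\Lambda)$ per user, and one exists when the users are sufficiently patient. Each user's own gradient steps reach the same order of loss in polynomially many stages.

## X. Appendix

### A. Proof of Theorem 5

Here $Z$, $\phi$ and $v^*$ are defined with the discount factor $\theta_0$.

*Inner loop.* Each update has the form $z\leftarrow v+\theta_0f(z)+e$, with $\|v\|\le5\Lambda$ and $\|e\|\le\sigma\le\Lambda$. Since $\|f(z)\|\le\Lambda+\|z\|$, all iterates and all the points $Z(v)$ have norm at most $7\Lambda/\delta_0$. By contraction, the distance to $Z(v)$ after $\tau$ stages is at most

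$$\theta_0^\tau\frac{14\Lambda}{\delta_0}+\frac{\sigma}{\delta_0}\le\frac{2\sigma}{\delta_0}=\frac{\kappa\Lambda}{40}.\tag{6}$$

*Gradient estimates.* Put $\tilde v^i=v^i+h\xi^i$, and define the error-free estimate

$$\tilde\phi_k^i=1-\epsilon_0\psi(\xi_k^i)\,\frac{Z_k(\tilde v^i)-Z_k(v^i)}{h}.$$

Direct integration gives $\mathrm E\psi=0$, $\mathrm E|\psi|=15/8$ and $\mathrm E\psi^2=10$. The function $Z_k$ is Lipschitz and $\rho(\pm1)=0$. Integration by parts in $\xi_k^i$ therefore gives

$$\mathrm E[\tilde\phi_k^i\mid v^i]=\mathrm E[\phi_k(\tilde v^i)\mid v^i].$$

By Lemma 3, $f$ is almost surely differentiable at $Z(\tilde v^i)$.

Since $\epsilon_0/\delta_0\le5N$, Lemma 3 and (6) give

$$|\tilde\phi_k^i-1|\le5N|\psi(\xi_k^i)|,\qquad|\hat\phi_k^i-\tilde\phi_k^i|\le\frac{\kappa}{16}|\psi(\xi_k^i)| .$$

Hence $\mathrm E(\hat\phi_k^i)^2\le(18N)^2$ and $\mathrm E|\hat\phi_k^i-\tilde\phi_k^i|\le\kappa/8$.

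*Regret.* Let $v^\circ=v^*-h\mathbf 1$, which lies in $[-4\Lambda,4\Lambda]^N$. Clipping does not increase the distance to $v_k^\circ$. Expanding $(v_k^{i+1}-v_k^\circ)^2$ and summing over $i$ gives

$$\mathrm E\sum_i\hat\phi_k^i(v_k^\circ-v_k^i)\le\frac{(4\Lambda)^2}{2\eta}+\frac\eta2J(18N)^2=72N\Lambda\sqrt J\le\kappa\Lambda J .$$

Since $|v_k^\circ-v_k^i|\le8\Lambda$, replacing $\hat\phi_k^i$ by $\tilde\phi_k^i$ adds at most $\kappa\Lambda$ per epoch. Summing over the users,

$$\frac1J\sum_i\mathrm E\langle\phi(\tilde v^i),v^\circ-v^i\rangle\le2\kappa N\Lambda .\tag{7}$$

*Welfare.* We have $v^\circ-v^i=v^*-\tilde v^i-h(\mathbf 1-\xi^i)$. Also $\phi\le\mathbf 1$ and $0\le\mathbf 1-\xi^i\le2\cdot\mathbf 1$. By Lemma 6,

$$\langle\phi(\tilde v^i),v^\circ-v^i\rangle\ge\tfrac12D(Z(\tilde v^i))-11\kappa N\Lambda-2hN .$$

With (7) and $h=\kappa\Lambda$, this gives

$$\frac1J\sum_i\mathrm E\,D(Z(\tilde v^i))\le30\kappa N\Lambda .$$

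The function $D$ is $3N$-Lipschitz. By (6), replacing $Z(\tilde v^i)$ by $z^{i,1}$ adds at most $\kappa N\Lambda$. Convexity of $D$ then gives

$$\mathrm E\,D(\bar z)\le31\kappa N\Lambda .$$

The welfare bound follows from $\Delta\le D$. The equilibrium bound follows from Lemma 7, since $D$ does not depend on the discount factor. Finally, $14\Lambda/\sigma=4480N/\kappa^2$, which gives the stated number of stages. ■
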